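# Normality of Copula Support by Deleting One Transaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula support, introduced by Tatti, scores an itemset in real-valued data by the average product of its ranks. Its use as a test rests on one theorem: the support is asymptotically Gaussian, however the items depend on each other. We give a short, self-contained proof. We compute how the support changes when one transaction is deleted, apply the law of large numbers to this change, and conclude with the Efron–Stein inequality. The proof uses no U-statistics, no counting of index patterns and no empirical processes. It also identifies the limiting variance and gives an explicit error bound. As consequences we recover the normalisations under the independence and partition assumptions, and we correct the published formula for the general variance.

## I. Introduction

Itemsets are defined for binary data, and a real-valued dataset must be thresholded before they can be counted. Tatti [1] avoids choosing thresholds by averaging over them. The resulting *copula support* $U$ is computed by replacing each value with its normalised rank, multiplying the ranks within each of the $N$ transactions, and averaging the products.

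To compare $U$ with a null hypothesis we need its distribution. The main theorem of [1], Proposition 8 there, states that $\sqrt N(U-\mathrm E[U])$ is asymptotically Gaussian without any independence assumption on the items. Propositions 9 and 10 of that paper concern the variance of the limit. The obstacle is that every rank depends on every transaction. In [1], the support of $M$ items is expanded into a sum over $M+1$ indices and compared with a U-statistic, whose normality is quoted. The variance is found separately, by sorting out coincidences among $2M+2$ indices.

We ask instead what happens to $NU$ when one transaction is deleted. Its own product disappears, and each rank above it drops by one step. By the law of large numbers, the total change is close to a function $h$ of the deleted transaction alone. If we subtract from $NU$ the sum of $h$ over all transactions, then what remains hardly reacts to any deletion, and so it has small variance. The ordinary central limit theorem now applies. This way of linearising a statistic has been used for other problems, notably by del Barrio and Loubes [2]. Our contribution is to show that for products of ranks it needs only a first-order expansion and the variance of an average.

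The approach has two further benefits. Normality and the variance come from the same inequality, which holds for every $N$ and allows ties. Moreover, the change caused by a deletion consists of exactly the quantities that [1] uses to express the variance. This makes the formula quick to derive, and shows that the version printed in [1] counts some terms twice.

Section II fixes the notation, and Section III contains the entire proof of the main theorem. We evaluate the variance in Section IV and specialise to the two null hypotheses in Section V. Section VI compares the proof with earlier ones, and Section VII concludes.

## II. Preliminaries and Notation

Only the items of the itemset matter, so we take $X=\{1,\dots,M\}$. The *transactions* $Y_1,\dots,Y_N$ are independent and identically distributed vectors in $\mathbb R^M$, where $N\ge2$. We write $n=N-1$, and we let $V,V',V''$ be further independent copies of a transaction. We say that there are *no ties* if $p(V_x=V'_x)=0$ for every item $x$.

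As in [1], with $I[\cdot]$ denoting an indicator, put
$$
O_{ikx}=\frac1n I[Y_{ix}>Y_{kx}],\qquad S_{ix}=\sum_{k\ne i}O_{ikx},\qquad T_i=\prod_{x}S_{ix},\qquad U=\frac1N\sum_{i=1}^N T_i .
$$
Here $S_{ix}$ is a *normalised rank* and $U$ is the *copula support*. We also take from [1] the quantities
$$
T_{ix}=\prod_{y\ne x}S_{iy},\qquad C_{kx}=\sum_{i\ne k}T_{ix}O_{ikx}.
$$

Each has a population counterpart. Let $F_x(s)=p(V_x<s)$, and for $v\in\mathbb R^M$ define
$$
t(v)=\prod_xF_x(v_x),\qquad t_x(v)=\prod_{y\ne x}F_y(v_y),\qquad c_x(v)=\mathrm E\big[t_x(V)\,I[V_x>v_x]\big].
$$
All of these quantities lie in $[0,1]$.

We write $\|Z\|=\mathrm E[Z^2]^{1/2}$. The only limit theorem that we quote is the classical one: if $\xi_k$ are bounded, centred and i.i.d. with variance $\beta$, then $N^{-1/2}\sum_{k\le N}\xi_k$ converges in distribution to $\mathcal N(0,\beta)$, and adding a term that tends to $0$ in probability does not change the limit. Here $\mathcal N(0,0)$ is the point mass at $0$, as is needed already for a single item.

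## III. Normality of Copula Support

In this section the distribution of a transaction is arbitrary. We will see that deleting the $k$th transaction lowers $NU$ by approximately
$$
H_k=T_k+\sum_xC_{kx},
$$
and that $NU$ therefore fluctuates like $\sum_k h(Y_k)$, where
$$
h=t+\sum_xc_x .
$$

The first ingredient is the law of large numbers for the $M+1$ terms of $H_k$.

**Lemma 1.** *Let $\delta=1/(2\sqrt n)$. For all $k$ and $x$,*
$$
\|T_k-t(Y_k)\|\le M\delta\qquad\text{and}\qquad\|C_{kx}-c_x(Y_k)\|\le M\delta .
$$

*Proof.* An average of $n$ independent variables with values in $[0,1]$ has standard deviation at most $\delta$. Given $Y_i$, the rank $S_{ix}$ is such an average, with mean $F_x(Y_{ix})$. Hence $\|S_{ix}-F_x(Y_{ix})\|\le\delta$. Replacing the factors one at a time gives
$$
\|T_i-t(Y_i)\|\le M\delta,\qquad\|T_{ix}-t_x(Y_i)\|\le(M-1)\delta .
$$
By the second bound and the triangle inequality, $C_{kx}$ is within $(M-1)\delta$ in norm of
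$$
\frac1n\sum_{i\ne k}t_x(Y_i)\,I[Y_{ix}>Y_{kx}].
$$
Given $Y_k$, this is again such an average, with mean $c_x(Y_k)$. ∎

The second ingredient is the Efron–Stein inequality [3], in the form found in [4, Theorem 3.1]. We include its standard martingale proof, which goes back to [5].

**Lemma 2.** *Let $Z,Z_1,\dots,Z_N$ be bounded functions of $Y_1,\dots,Y_N$ such that $Z_k$ does not involve $Y_k$. Then $\operatorname{Var}[Z]\le\sum_k\|Z-Z_k\|^2$.*

*Proof.* Let $\Delta_k=\mathrm E[\,\cdot\mid Y_1,\dots,Y_k]-\mathrm E[\,\cdot\mid Y_1,\dots,Y_{k-1}]$. These conditional expectations project onto nested subspaces, so the $\Delta_k$ are mutually orthogonal projections. We have $Z-\mathrm E[Z]=\sum_k\Delta_kZ$, and independence gives $\Delta_kZ_k=0$. Therefore
$$
\operatorname{Var}[Z]=\sum_k\|\Delta_k(Z-Z_k)\|^2\le\sum_k\|Z-Z_k\|^2 .\qquad∎
$$

We are ready for the main theorem.

**Proposition 3.** *For every $N\ge2$,*
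$$
\Big\|\sqrt N\,(U-\mathrm E[U])-\frac1{\sqrt N}\sum_{k=1}^N\big(h(Y_k)-\mathrm E[h(V)]\big)\Big\|\le\frac{M^2}{\sqrt{N-1}} .\tag{1}
$$
*Consequently, with $\beta=\operatorname{Var}[h(V)]$, the variable $\sqrt N(U-\mathrm E[U])$ converges in distribution to $\mathcal N(0,\beta)$, and $\operatorname{Var}[\sqrt NU]\to\beta$.*

*Proof.* Delete the $k$th transaction, keeping the denominator $n$ in the ranks. This turns $NU$ into
$$
Q_k=\sum_{i\ne k}\prod_x(S_{ix}-O_{ikx}),
$$
which does not involve $Y_k$.

For $s\in[0,1]$, each factor of $\prod_x(S_{ix}-sO_{ikx})$ lies in $[0,1]$ and has slope at most $1/n$ in absolute value. The second derivative of the product is thus bounded by $M(M-1)/n^2$, and Taylor's formula gives
$$
\Big|T_i-\prod_x(S_{ix}-O_{ikx})-\sum_xT_{ix}O_{ikx}\Big|\le\frac{M(M-1)}{2n^2}.
$$
Summing over $i\neq k$, we get $|NU-Q_k-H_k|\le M(M-1)/(2n)\le M(M-1)\delta$. Lemma 1 gives $\|H_k-h(Y_k)\|\le M(M+1)\delta$. Together,
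$$
\|NU-Q_k-h(Y_k)\|\le 2M^2\delta=M^2/\sqrt n .\tag{2}
$$

Apply Lemma 2 to
$$
Z=NU-\sum_ih(Y_i)\qquad\text{and}\qquad Z_k=Q_k-\sum_{i\ne k}h(Y_i).
$$
By (2), $\operatorname{Var}[Z]/N\le M^4/n$, which is (1). The variables $h(Y_k)$ are bounded and i.i.d., so the central limit theorem gives the Gaussian limit. Finally, by (1) and the triangle inequality, the standard deviation of $\sqrt NU$ is within $M^2/\sqrt n$ of $\sqrt\beta$. ∎

## IV. Variance of Copula Support

Proposition 3 has already identified the limiting variance. Here we put it in the form used in [1], and then show how to estimate it.

### A. A closed form

Let $\mu=\mathrm E[U]=\mathrm E[T_1]$ and $\alpha=\mathrm E[T_1^2]$. By Lemma 1, these converge to $m=\mathrm E[t(V)]$ and $a=\mathrm E[t(V)^2]$, respectively.

**Proposition 4.** *If there are no ties, then*
$$
\beta=\lim_{N\to\infty}\bigg(\alpha-(M+1)^2\mu^2+\frac1N\sum_{k=1}^N\mathrm E\Big[\Big(\sum_xC_{kx}\Big)^2+\sum_xC_{kx}^2\Big]\bigg).\tag{3}
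$$

*Proof.* Functions written without an argument are evaluated at $V$. Conditioning on $V'$ gives $\mathrm E[c_x]=\mathrm E\big[t_x(V')I[V_x<V'_x]\big]=m$, so $\mathrm E[h]=(M+1)m$. Next,
$$
\begin{aligned}
\mathrm E[c_x^2]&=\mathrm E\big[t_x(V')\,t_x(V'')\,I[V_x<\min(V'_x,V''_x)]\big]\\
&=2\,\mathrm E\big[t_x(V')\,t_x(V'')\,I[V_x<V'_x<V''_x]\big]=2\,\mathrm E[t\,c_x].
\end{aligned}
$$
The second equality splits on the order of $V'_x$ and $V''_x$, as is done in the appendix of [1]. The third follows by conditioning on $V'$. Expanding $h^2$ now yields
$$
\beta=a-(M+1)^2m^2+\mathrm E\Big[\Big(\sum_xc_x\Big)^2+\sum_xc_x^2\Big].
$$
By Lemma 1 and boundedness, this is the limit in (3). ∎

Proposition 9 of [1] has $2(\sum_xC_{kx})^2$ inside the expectation in (3), and Algorithm 1 of [1] uses the same expression. This counts the products $C_{kx}C_{ky}$ with $x\ne y$ twice. The slip appears to occur in the last step of that proof, where the terms are collected. The next example shows that the printed formula does not hold.

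**Example 1.** Take two independent items, both uniform on $[0,1]$. Then $t(v)=v_1v_2$ and $c_x(v)=(1-v_x)/2$, so
$$
h(v)=\big(v_1-\tfrac12\big)\big(v_2-\tfrac12\big)+\tfrac34\qquad\text{and}\qquad\beta=\tfrac1{144}.
$$
This agrees with the exact variance in [1, Proposition 7], which for $M=2$ equals $N(N+1)^2/(144(N-1)^3)$. The printed limit formula adds $2\,\mathrm E[c_1c_2]=1/8$ and gives $19/144$.

### B. Estimating the variance

Since $\sum_kC_{kx}=\sum_iT_{ix}S_{ix}=NU$, the empirical variance of $H_1,\dots,H_N$ is
$$
\hat\beta=\frac1N\sum_{k=1}^NH_k^2-(M+1)^2U^2 .
$$
By Lemma 1 and boundedness, replacing each $H_k$ with $h(Y_k)$ changes the empirical variance by a quantity whose expected absolute value tends to $0$. Hence $\hat\beta\to\beta$ in probability. This jackknife-type estimate is never negative, and it uses only numbers that Algorithm 1 of [1] already computes.

## V. Copula Support under the Null Hypotheses

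For completeness we also derive the remaining distributional results of [1], namely its Propositions 4, 7 and 10. As in that paper, we assume that there are no ties.

### A. Independent items

Under independence the mean and the variance are known exactly. They follow from the usual computation for sampling without replacement.

**Proposition 5.** *If the items are independent, then $\mathrm E[U]=2^{-M}$, and $\sigma^2=\operatorname{Var}[\sqrt NU]$ equals*
$$
\frac{(2N-1)^M}{6^M(N-1)^M}+\frac{(N-2)^M(3N-1)^M}{12^M(N-1)^{2M-1}}-\frac N{4^M}.
$$

*Proof.* The column $S_{1x},\dots,S_{Nx}$ is a uniformly random ordering of $0,1/n,\dots,1$. Thus $\mathrm E[S_{1x}]=1/2$ and $q=\mathrm E[S_{1x}^2]=(2N-1)/(6n)$. Let $r=\mathrm E[S_{1x}S_{2x}]$. Multiplying $\sum_iS_{ix}=N/2$ by $S_{1x}$ and taking expectations gives $q+nr=N/4$, so $r=(N-2)(3N-1)/(12n^2)$. Since the columns are independent, $\mathrm E[U]=2^{-M}$ and $N\,\mathrm E[U^2]=q^M+nr^M$. ∎

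### B. Independent blocks

Let $P_1,\dots,P_L$ be a partition of $X$, and let $\mu_l,m_l,a_l,\beta_l$ denote $\mu,m,a,\beta$ for the itemset $P_l$. Each $F_x(V_x)$ is uniform on $[0,1]$, so $m_l>0$.

**Proposition 6.** *If the blocks are independent, then $\mathrm E[U]=\prod_l\mu_l$, $m=\prod_lm_l$, and*
$$
\operatorname{Var}[\sqrt NU]\to\prod_{l=1}^La_l+(L-1)m^2+m^2\sum_{l=1}^L\frac{\beta_l-a_l}{m_l^2}.
$$

The proof evaluates $\operatorname{Var}[h(V)]$ and is given in the Appendix. In [1] the right-hand side is written with the finite-$N$ moments, whose limits are $m_l$ and $a_l$.

If every block is a single item, then $m_l=1/2$, $a_l=1/3$ and $\beta_l=0$. Hence
$$
\sigma^2\to4^{-M}\big((4/3)^M-1-M/3\big),
$$
which is positive for $M\ge2$ by Bernoulli's inequality. By Proposition 3, the score $z_{\mathrm{IND}}=\sqrt N(U-2^{-M})/\sigma$ of $M\ge2$ independent items therefore converges in distribution to $\mathcal N(0,1)$.

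## VI. Related Work

Up to the normalisation of the ranks, copula support is one of the multivariate versions of Spearman's $\rho$ studied by Joe [6] and by Schmid and Schmidt [7]. Its asymptotic normality is thus a classical fact. The function $h$ is its known influence function, which appears for reversed ranks in Kojadinovic et al. [8, Eq. (3.2)]. We know of three earlier routes to the theorem.

The most elementary one uses Hoeffding's theorem on U-statistics [9]. It is taken by Tatti [1], and by Nazarov and Stepanova [10] for reversed ranks. One multiplies out the product of ranks, discards the terms with repeated indices, and symmetrises a kernel of order $M+1$. The proof of Hoeffding's theorem then compares the variance of the U-statistic with that of its projection, by counting pairs of index sets according to their overlap [11, Chapter 12]. One can keep the repeated indices, following von Mises [12], but must still classify and count the coincidences. None of these steps occurs in Section III. Furthermore, a proof along this route needs an additional argument to express the variance through the observable quantities $C_{kx}$. In our proof Lemma 1 serves both purposes.

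The second route expands the statistic around the true marginal distributions, as in Ruymgaart et al. [13]. The error of the expansion must be $o(N^{-1/2})$, smaller than the error in a single rank, so the remainder terms need their own estimates. In our argument, the limit theorem requires only that the left-hand side of (2) tends to $0$, at any rate.

The third route deduces normality from the weak convergence of a multivariate empirical process [7], [8]. The second and third routes use heavier tools, but they also reach settings that we do not treat, such as unbounded scores [13] and serially dependent data [8].

Closest in method is the work of del Barrio and Loubes [2], who apply the Efron–Stein inequality to a transportation cost minus its linear part. Lin and Han [14] and Kroll [15] use the inequality to control remainder terms for Chatterjee's rank correlation. We claim no novelty for this principle, but we are not aware of an earlier proof of the present theorem based on it.

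## VII. Concluding Remarks

We proved that copula support is asymptotically Gaussian by examining the deletion of one transaction. A single inequality gave the limit law and its variance. From it we obtained the corrected variance formula, a consistent estimate and the normalisation for partitions.

Two questions remain. The experiments in [1] filter itemsets with a clipped version of the support. It is not a polynomial in the ranks, so extending the proof to it would require a substitute for the Taylor step. It would also be useful to measure how much the corrected variance changes the ranking of itemsets on real data.

## Appendix

### Proof of Proposition 6

Let $t^{(l)}$, $c_x^{(l)}$ and $h^{(l)}$ be the functions belonging to $P_l$, all evaluated at $V$. Both $T_1$ and $t$ are products of independent factors, one for each block. This gives $\mu=\prod_l\mu_l$, $m=\prod_lm_l$ and $a=\prod_la_l$.

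Put $w_l=m/m_l$ and $g_l=h^{(l)}-t^{(l)}$. Integrating out the blocks other than $P_l$ shows that
$$
c_x=w_l\,c_x^{(l)}\quad\text{for }x\in P_l,\qquad\operatorname{Cov}[t,g_l]=w_l\operatorname{Cov}[t^{(l)},g_l].
$$
Thus $h=t+\sum_lw_lg_l$, where the $g_l$ are independent. It follows that
$$
\begin{aligned}
\beta&=\operatorname{Var}[t]+\sum_lw_l^2\big(2\operatorname{Cov}[t^{(l)},g_l]+\operatorname{Var}[g_l]\big)\\
&=\operatorname{Var}[t]+\sum_lw_l^2\big(\operatorname{Var}[h^{(l)}]-\operatorname{Var}[t^{(l)}]\big)\\
&=\prod_la_l-m^2+\sum_lw_l^2\,(\beta_l-a_l+m_l^2).
\end{aligned}
$$
Since $w_l^2m_l^2=m^2$, this is the stated expression. By Proposition 3 it is the limit of $\operatorname{Var}[\sqrt NU]$. ∎
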